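\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{tikz}
\usetikzlibrary{arrows,shapes}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\calH}{\ensuremath{\mathcal{H}}}

\title{A Simpler Stay-in-a-Set Game without a\\ Stationary Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Hansen and Raskin showed that a finite two-player turn-based
  stochastic game in which both players have safety objectives may
  fail to have a stationary Nash equilibrium. We reprove this with a
  five-state game whose analysis needs no calculation and is valid for
  all positive values of its transition probabilities.
\end{abstract}

\section{Introduction}
A stochastic game is played in rounds, and in each round the current
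state and the actions of the players determine a distribution from
which the next state is drawn. All games in this note have finitely
many states and actions. A game is \emph{turn-based} if at most one
player has a choice in each state, and a strategy is \emph{stationary}
if it selects a (possibly random) action on the basis of the current
state alone. A basic problem about any class of stochastic games is
whether stationary strategies suffice to form an equilibrium. With
discounted payoffs they do, as proved by Shapley~\cite{Shapley} for
two-player zero-sum games and by Fink~\cite{Fink} and
Takahashi~\cite{Takahashi} in general. Without discounting they need
not suffice even for an approximate equilibrium, as a two-player game
of Flesch, Thuijsman and Vrieze~\cite{FTV} shows.

In a \emph{stay-in-a-set game} every player has a \emph{safety
  objective}: Player~$i$ wins if play never leaves a given set $G_i$
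of safe states, and the payoff is the probability of winning. Secchi
and Sudderth~\cite{SS} proved that these games have Nash equilibria in
which the players remember only who has already lost. They asked
whether this memory can be dispensed with. Hansen and Raskin~\cite{HR}
showed that it cannot, already in a two-player turn-based game with
five states. Hansen and S{\o}lvsten~\cite{HS} later proved that it is
$\exists\mathbb{R}$-complete to decide whether a multi-player
turn-based stay-in-a-set game has a stationary Nash equilibrium.

In the game of Hansen and Raskin each player may continue or try to
quit, and the proof follows a cycle of four best replies. Two of the
four depend on the values of the transition probabilities. One of them
ranks the lotteries attached to the two quit actions. The other cuts
the play into excursions from the state of Player~2 and computes, for
each of his actions, the probabilities of a win, a loss and a
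return. Some use of the numbers is unavoidable there, since with other
numbers the same transition graph has a stationary Nash
equilibrium.\footnote{Exchange the probabilities of winning and losing
  in both quit actions of~\cite{HR}. A successful quit then leads to
  the winning state with probability $1/3$ if made by Player~1 and
  $2/3$ if made by Player~2. When Player~1 always continues and
  Player~2 always quits, both receive $2/3$. Neither can get more by
  deviating, since up to a null event the deviator can still win only
  through a successful quit.}

We give a two-player turn-based game, also with five states, for which
both numerical steps disappear. The idea is that quitting should put
the quitter at risk, while a quit by Player~1 should never harm
Player~2 and a quit by Player~2 should never lead directly to the
state where both win. Three of the four best replies then amount to
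taking a sure win or avoiding a sure loss. The fourth says that a
player who can win only by quitting should do so at the first
opportunity. The proof thus uses only which transitions are possible.

The continue and quit actions, the non-absorbing losing state of
Player~2, and the cycle of best replies are taken from Hansen and
Raskin, and the first case of our proof is essentially theirs. The
underlying pattern of preferences is older. It appears in a stopping
game of Solan and Vieille~\cite{SV} without a subgame-perfect
equilibrium, where the payoffs are $(-1,2)$ if Player~1 stops,
$(-2,1)$ if Player~2 stops, and $(0,0)$ if nobody does. Our
contribution is the transition graph and the shorter analysis that it
permits. No earlier result is used in the proof.

Chance moves cannot be removed from a turn-based example. Hansen and
Raskin observed this for two players, and Alluwaym, Main and
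Schewe~\cite{AMS} recently proved that deterministic turn-based
stay-in-a-set games have stationary equilibria for any number of
players.

\section{The game}
The game $\calH$ has the five states $1$, $2$, $L_1$, $L_2$ and $W$,
and play starts in state~$2$. Player~$i$ wins if $L_i$ is never
visited, so the safe sets are $G_1=\{1,2,L_2,W\}$ and
$G_2=\{1,2,L_1,W\}$. In state~$i$, Player~$i$ either continues ($c$)
or quits ($q$), and there are no other choices. The states $L_1$ and
$W$ are absorbing, and the remaining transitions are
\begin{align*}
  2 &\xrightarrow{\;c\;} 1\,, &
  2 &\xrightarrow{\;q\;} L_1 \text{ or } L_2\,, \\
  1 &\xrightarrow{\;c\;} L_2\,, &
  1 &\xrightarrow{\;q\;} L_1 \text{ or } W\,, &
  L_2 &\longrightarrow 1 \text{ or } 2\,.
\end{align*}
Each ``or'' is decided by a coin toss, drawn as a diamond in
Figure~\ref{FIG:Game}. The reader may take the three coins to be fair,
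but we assume only that both sides of each have positive probability.

We write a stationary profile as $(p_1,p_2)$, meaning that Player~$i$
quits with probability $p_i$ at every visit to state~$i$. We refer to
Player~1 as she and to Player~2 as he.

\begin{figure}[H]
\centering
\begin{tikzpicture}[>=stealth',->,auto,
  player/.style={rectangle,thick,draw,minimum size=8mm},
  other/.style={circle,thick,draw,minimum size=9mm,inner sep=1pt},
  coin/.style={diamond,thick,draw}]
\node[player] (s2) at (0,0) {$2$};
\node[player] (s1) at (6,0) {$1$};
\node[coin]   (m)  at (3,0) {};
\node[coin]   (q2) at (0,-1.6) {};
\node[coin]   (q1) at (6,-1.6) {};
\node[other]  (L2) at (3,-1.6) {$L_2$};
\node[other]  (L1) at (3,-3) {$L_1$};
\node[other]  (W)  at (8,-1.6) {$W$};

\draw (-1.2,0) -- (s2);
\draw[thick] (s2) to[bend left=25] node{$c$} (s1);
\draw[thick] (s2) -- node[swap]{$q$} (q2);
\draw[thick] (s1) -- node{$c$} (L2);
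\draw[thick] (s1) -- node{$q$} (q1);
\draw[thick] (L2) -- (m);
\draw (m) -- (s1);
\draw (m) -- (s2);
\draw (q2) -- (L2);
\draw (q2) -- (L1);
\draw (q1) -- (L1);
\draw (q1) -- (W);
\path[thick] (L1) edge[loop below] (L1);
\path[thick] (W) edge[loop right] (W);
\end{tikzpicture}
\caption{The game $\calH$. Player~$i$ must avoid $L_i$.}
\label{FIG:Game}
\end{figure}

\subsection{No stationary Nash equilibrium}\label{SEC:Main}
We prove that \emph{the game $\calH$, started in state~$2$, has no
  stationary Nash equilibrium}. Assume to the contrary that
$(p_1,p_2)$ is one.

\medskip\noindent\emph{The case $p_2=0$.}
Player~1 wins surely by always continuing, whereas quitting risks
$L_1$. Hence $p_1=0$. But then play begins $2,1,L_2$ and Player~2
loses surely, although quitting would give him a chance of winning in
$L_1$.

\medskip\noindent\emph{The case $p_2>0$.}
Whatever Player~1 does, play is absorbed with probability~1, since at
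any time the chance of absorption within three steps, by her quitting
or along $1,L_2,2,L_1$, is bounded away from zero. Her payoff is
therefore the probability of reaching $W$, which is a fixed positive
multiple of the probability that she ever quits. She gets a first turn
with a positive probability that does not depend on her strategy, and
if she lets that turn pass, play may go $L_2,2,L_1$ and deny her
another. Her best replies are thus exactly the strategies that quit at
once, and $p_1=1$. But then Player~2 wins surely by continuing,
whereas $p_2>0$ risks $L_2$.

\medskip\noindent
In both cases Player~2 has a profitable deviation, a
contradiction.\qed

\medskip
This completes the proof of the theorem of Hansen and Raskin. The next
two subsections are not needed for it. They show that $\calH$ shares
two further features of their example, and in them we take the coins
to be fair.

\subsection{Nash equilibria}
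One bit of memory, recording whether $L_2$ has been visited, is enough
for a pure Nash equilibrium. We describe two.

In the first, Player~1 always continues, while Player~2 quits before
$L_2$ has been visited and continues afterwards. Player~2 receives
$1/2$, and continuing at the first move would give him~$0$. Player~1
loses with probability $1/2$ before she has a turn, and otherwise she
wins surely. So neither can gain, and the payoffs are $(1/2,1/2)$.

In the second, Player~1 always quits, while Player~2 continues before
$L_2$ has been visited and quits afterwards. Player~2 wins surely.
Play is absorbed with probability~1 whatever Player~1 does, so she
cannot get more than the $1/2$ she obtains by quitting. The payoffs
are $(1/2,1)$.

\subsection{Stationary \texorpdfstring{$\eps$}{epsilon}-Nash equilibrium}
For $0<\eps\le 1$, the profile $(p_1,p_2)=(1,\eps)$ is an $\eps$-Nash
equilibrium, that is, no player gains more than $\eps$ by
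deviating. Indeed, Player~1 is playing a best reply by the second case
of Section~\ref{SEC:Main}, and Player~2 already wins with probability
$1-\eps/2$.

\section{Conclusion and Further Problems}
In a two-player turn-based stay-in-a-set game, the transition graph
and the safe sets alone can rule out a stationary Nash equilibrium.
Our proof uses four deviations, namely always continuing and always
quitting for each player. No two-player example can manage with a
shorter list of stationary deviations. Such a list would contain at
most one strategy of some player. Let that player use it, and let the
opponent use the listed strategy that does best against it, where a
player with no listed strategy takes any stationary one. Then no
listed deviation is profitable.

We have not determined whether an example with fewer than five states
exists. Our game also does not bear on the question of Hansen and
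Raskin~\cite{HR} whether every stay-in-a-set game has a stationary
$\eps$-Nash equilibrium for all $\eps>0$.

\end{document}
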